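# Sensor Thresholds for Sparse Target Counting and Localization under Known Rayleigh Fading

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how many sensors are needed to localize targets in the compressive sensing model of Zhang et al. (INFOCOM 2011), and ask whether fewer suffice to count them. The targets occupy any $k$ of $N$ grids in a wrap-around field. Amplitudes decay as $d^{-\alpha}$, the fading is known, and one target meets the Gaussian noise floor at distance $R$. For growing $k$, a large field and a fine grid, localization has a sharp threshold at**

$$M^*=\frac{\sin(\pi/\alpha)}{\pi^2}\cdot\frac{N}{R^2}\cdot k^{1-1/\alpha}\log\frac{R^2}{k^{1-1/\alpha}}$$

**sensors. Below it every deployment fails, and above it a random deployment succeeds. When a grid may hold several targets, $k=N^{o(1)}$ and the deployment is random, counting with vanishing relative error has the same threshold if and only if $\alpha\ge4$. When a grid holds at most one target, any fixed fraction of $M^*$ suffices for such counting. The upper bounds use exhaustive search.**

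Keywords: sensor networks, target counting, target localization, compressive sensing, lower bounds

## I. Introduction

Zhang, Cheng, Zhang, Cui, Li and Liang [1] cast target counting and localization as the recovery of a sparse integer vector. Their measurement matrix combines power-law decay with Rayleigh fading, and their model lets several targets share a grid. They argue that $O(k\log(N/k))$ random sensors are enough, but give no lower bound. One might hope to save sensors by improving the decoder, by improving the placement, or by asking only for the number of targets. This paper bounds all three savings in the presence of noise.

The difficult configurations are clusters. The information that evenly spread sensors collect from a cluster of energy $E$ grows only as $E^{1/\alpha}$, and this determines the localization threshold. At that threshold, the last unit of energy supplies a fraction $1/\alpha$ of the information needed to identify one grid. Two targets in one grid share their fading coefficients, so they have the energy of four separate targets. This suggests that, just below the threshold, such a pair can pass for four targets precisely when $4/\alpha\le1$.

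We confirm this prediction. In the asymptotic regime (5) below, our contributions are the following.

- We prove that $M^*$ is the sharp threshold for worst-case localization. The lower bound covers every sensor placement and every decoder.
- For $k=N^{o(1)}$, even deployments and up to $m\ge2$ targets per grid, we prove that counting with vanishing relative error has threshold $M^*$ when $\alpha\ge4$. When $\alpha<4$, it is impossible below $\frac{\alpha}{4}M^*$ and possible above $\frac{5\alpha}{4\alpha+4}M^*$.
- For $k=N^{o(1)}$ and $\beta M^*$ sensors with $0<\beta<1/m^2$, we prove that the best approximation factor for the count is exactly $\sqrt m$.
- We extend the counting result to two target categories that share a decay exponent.

Section II reviews related work, and Section III collects facts about Gaussian likelihoods. Section IV states the model and the theorems. Sections V and VI prove the lower and upper bounds. Section VII gives an example, and Section VIII concludes.

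## II. Related Work

**Localization based on compressive sensing.** Sparse recovery was applied to target and event localization in [2]–[4] before [1] introduced multiplicities and categories. These papers design recovery algorithms. We know of no earlier sharp threshold for the model of [1].

**Limits of sparse recovery.** Necessary conditions for identically distributed measurements appear in [5]. Jin, Kim and Rao [6] obtain sharp conditions for fixed $k$ through an analogy with multiple-access channels, and our condition (9) has the same subset form. Reeves, Xu and Zadik [7] find a sharp threshold for sufficiently sparse binary signals and i.i.d. Gaussian matrices at large SNR. Below their threshold, the measurements are indistinguishable from noise. Chaabouni and Gamarnik [8] give sufficient conditions when the noise level varies between rows, and leave necessity open. In our problem, the SNR of each row also depends on the unknown support.

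**Estimating sparsity.** Measurements designed to estimate sparsity are studied in [9], [10]. Carpentier and Verzelen [11] determine rates for testing sparsity in Gaussian regression, up to constants in the i.i.d. case. We borrow their idea of showing that two hypotheses both resemble pure noise of a larger variance. The transition at $\alpha=4$ concerns the leading constant, so it cannot be seen from rates.

**Proof techniques.** The localization converse uses the change of measure of Verdú and Han [12]. Lemma 5.1 adapts the channel resolvability arguments of Hayashi [13] and of Hou and Kramer [14]. Our decoder follows the minimum description length approach of Barron and Cover [15], and Lemma 6.1 is a Vitali covering argument.

## III. Fundamentals of Gaussian Likelihoods

Logarithms are natural. For $J\in[0,\infty)^M$, let $p_J$ be the density of a vector with independent $\mathcal{CN}(0,1+J_i)$ coordinates. Direct calculation gives

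$$p_J\le p_{J'}\prod_i\frac{1+J_i'}{1+J_i}\qquad\text{if }J\le J'\text{ coordinatewise},\tag{1}$$

and, for all $J,J'$,

$$\int\sqrt{p_Jp_{J'}}=e^{-B(J,J')},\qquad B(J,J')=\sum_i\log\cosh\Big(\frac12\log\frac{1+J_i}{1+J_i'}\Big).\tag{2}$$

*Lemma 3.1:* Let $J\le J'$ and $X\sim p_J$. Obtain $Y$ by adding independent $\mathcal{CN}(0,J_i'-J_i)$ variables to the coordinates of $X$. Put

$$\Lambda=\log\frac{p_J(X)}{p_{J'}(Y)},\qquad \Delta=\sum_i\log\frac{1+J_i'}{1+J_i}.$$

Then $\mathbb Ee^{\nu(\Lambda-\Delta)}\le e^{\nu^2\Delta}$ for $|\nu|\le1$.

*Proof:* The difference $\Lambda-\Delta$ is a sum of independent terms $|Y_i|^2/(1+J_i')-|X_i|^2/(1+J_i)$. Let $a=(1+J_i)/(1+J_i')$. The $i$th term is a Hermitian form in two standard complex Gaussians, with eigenvalues $\pm\sqrt{1-a}$. Its moment generating function is $(1-\nu^2(1-a))^{-1}$, which is at most $a^{-\nu^2}$ by Bernoulli's inequality. ■

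## IV. Problem Formulation

### A. The Model

The field is a square of $N$ unit grids. Opposite sides are identified to remove edge effects. Let $d_{ij}$ be the distance from sensor $i$ to the center of grid $j$, replaced by 1 if it is smaller than 1. After normalizing the noise, the $M$ readings of [1, Eqs. (12)–(13)] are

$$y=As+w,\qquad A_{ij}=G_{ij}\sqrt{K_{ij}},\qquad K_{ij}=(R/d_{ij})^{2\alpha},\tag{3}$$

where all $G_{ij}$ and $w_i$ are independent $\mathcal{CN}(0,1)$. As in the matrix of [1], $\alpha$ is the decay exponent of the amplitude. We allow any fixed $\alpha>1$; the range in [1] is $[2,5]$.

Let $H$ be a fixed finite set of rationals with minimum 1 and maximum $m$. The signal $s$ belongs to $\Sigma_k$, the set of vectors with at most $k$ nonzero entries, all in $H$. Its *count* is $n(s)=\sum_js_j$. If $m>1$, let $h$ be the second smallest element of $H$ and put $\gamma=h^2$. **In the model of [1], $H=\{1,\dots,m\}$ and $\gamma=4$.**

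The decoder knows $A$, the sensor positions and all parameters. The deployment and the signal are chosen independently of $G$ and $w$. Define

$$L=Rk^{1/(2\alpha)},\quad \ell=\log\frac{L^2}{k},\quad T=k\ell,\quad \kappa=\frac{\pi^2}{\sin(\pi/\alpha)},\quad M^*=\frac{NT}{\kappa L^2}.\tag{4}$$

Here $L$ is the range of a cluster of $k$ single targets. Throughout, $N\to\infty$ and, for a fixed $c_0>0$,

$$k\to\infty,\qquad L^2=o(N),\qquad L^2/k\ge N^{c_0},\qquad M/M^*\to\beta\in(0,\infty).\tag{5}$$

Thus the field is much wider than the range of a cluster, and that range contains many grids per target. With $\rho=M/N$, these assumptions give

$$\ell=\Theta(\log N),\qquad \kappa\rho L^2=(\beta+o(1))T,\qquad \rho R^2=\Theta(k^{1-1/\alpha}\ell).$$

The letters $c,C$ denote positive constants that depend only on the fixed parameters.

*Definition 4.1:* A deployment is **even** if the field can be tiled by equal squares of side $b=o(R)$ that each contain $(1+o(1))\rho b^2$ sensors, uniformly over the squares.

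The uniformly random deployment of [1] is even with probability tending to 1. To see this, take $b\sim Rk^{-(1-1/\alpha)/4}$. Then $b\to\infty$ and $\rho b^2/\log N\to\infty$, so Chernoff's inequality and a union bound apply.

In an even deployment, a disc of radius $r\ge cR$ contains at most $C\rho r^2$ sensors. It contains $(1+o(1))\pi\rho r^2$ sensors if also $r=O(L)$.

We write *w.h.p.* for "with probability tending to 1 over $G$ and $w$, uniformly in $s\in\Sigma_k$."

*Definition 4.2:* **Localization** is possible if some decoder outputs $s$ w.h.p. **Counting within a factor $F$** is possible if some estimator satisfies

$$n(s)/(F+o(1))\le\hat n\le(F+o(1))\,n(s)$$

w.h.p. The case $F=1$ is **accurate counting**.

### B. How Many Sensors Are Needed?

All three theorems assume (3) and (5).

*Theorem 4.1 (localization):*

(a) If $\beta<1$, localization is impossible for every deployment. More precisely, fix $0<\epsilon<1-\beta$. For every decoder $\hat s$ with entries in $H\cup\{0\}$, there is a binary $s\in\Sigma_k$ for which $\|\hat s-s\|_1>\epsilon\|s\|_1$ with probability tending to 1.

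(b) If $\beta>1$, localization is possible for every even deployment.

*Theorem 4.2 (accurate counting):* Let $m>1$.

(a) Let $k=N^{o(1)}$. Accurate counting is impossible for every even deployment if $\beta<\min\{1,\alpha/\gamma\}$. It is impossible for every deployment if $\beta<\alpha/(\alpha+\gamma)$.

(b) Accurate counting is possible for every even deployment if

$$\beta>\min\Big\{1,\frac{1+1/\gamma}{1+1/\alpha}\Big\}.$$

Consequently, for even deployments and $k=N^{o(1)}$, accurate counting and localization have the same threshold if and only if $\alpha\ge\gamma$.

*Theorem 4.3 (rough counting):*

(a) If $m>1$, $k=N^{o(1)}$ and $\beta<1/m^2$, no deployment permits counting within a fixed factor $F<\sqrt m$.

(b) For every $\beta>0$, every even deployment permits counting within the factor $\sqrt m$.

### C. The Information in a Cluster

For a real vector $v$, let $|v|$ be its number of nonzero entries and $v_D$ its restriction to a set $D$. We call $\|v\|^2=\sum_jv_j^2$ its *energy*. Put

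$$I_i(v)=\sum_jK_{ij}v_j^2,\qquad \Gamma(v)=\sum_i\log(1+I_i(v)),$$

$$y_v=Av+w,\qquad \Lambda(v)=\log\frac{p_0(w)}{p_{I(v)}(y_v)}.$$

Then $y_v\sim p_{I(v)}$. For each fixed $v$, Lemma 3.1 with $\nu=\pm\ell^{-1/4}$ gives

$$\Pr\big\{|\Lambda(v)-\Gamma(v)|>\ell^{-1/4}(\Gamma(v)+T)\big\}\le2e^{-k\sqrt\ell}.\tag{6}$$

Let $K^+_{ij}\ge K_{ij}$ be the maximum of $K_{ij'}$ over the grids $j'$ within distance $L/\ell$ of grid $j$.

*Lemma 4.4:* Let $\phi(z)$ be either $\log(1+z)$ or $\alpha z/(1+z)$. Every deployment satisfies

$$\frac1N\sum_j\sum_i\phi(kK^+_{ij})\le(\beta+o(1))T.\tag{7}$$

Every even deployment satisfies, uniformly for $c\le\|v\|^2\le Ck$,

$$\sum_i\phi(I_i(v))\ge(\beta-o(1))\,T\,(\|v\|^2/k)^{1/\alpha}.\tag{8}$$

*Proof:* Both functions are increasing and concave. They also have the same integral, as integration by parts shows:

$$\int_{\mathbb R^2}\phi(\|z\|^{-2\alpha})\,dz=\pi\alpha\int_0^\infty\frac{du}{1+u^\alpha}=\kappa.$$

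Fix a sensor $i$ and put $a=L/\ell+1$. We always have $kK_{ij}^+\le L^{2\alpha}$. If some point of grid $j$ is at distance $a+r$ from the sensor, with $r>0$, then $kK^+_{ij}\le(L/r)^{2\alpha}$. Hence

$$\sum_j\phi(kK_{ij}^+)\le\pi a^2\phi(L^{2\alpha})+\int_0^\infty\phi\big((L/r)^{2\alpha}\big)2\pi(r+a)\,dr=\kappa L^2+O(L^2/\ell).$$

Summing over the sensors proves (7).

For (8), concavity reduces the claim to a vector of the same energy supported on one grid $j$. Put $r=R\|v\|^{1/\alpha}$, so that $I_i(v)=(r/d_{ij})^{2\alpha}$. We have $b=o(r)$ and $r=o(\sqrt N)$. For fixed $\delta>0$, the sensors with $\delta r\le d_{ij}\le r/\delta$ therefore form a Riemann sum. Letting $\delta\to0$ gives the lower bound $(\kappa-o(1))\rho r^2$, which is (8). ■

## V. Lower Bounds for Target Counting and Localization

### A. Localization

*Proof of Theorem 4.1(a):* By (7), there is a grid $j$ for which $J_i=kK^+_{ij}$ satisfies $\sum_i\log(1+J_i)\le(\beta+o(1))T$. Let $Q$ be the set of grids within distance $L/\ell$ of $j$. Let $s$ be the indicator of a uniformly random $k$-subset of $Q$. Since $|Q|=\Theta(ke^\ell/\ell^2)$, there are $e^{(1+o(1))T}$ such subsets.

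Every such $s$ has $I(s)\le J$. By (1) and (6), with probability tending to 1,

$$p_0(y-As)\le e^{(\beta+o(1))T}p_J(y).$$

If $\|\hat s-s\|_1\le\epsilon k$, the supports of $s$ and $\hat s$ differ in at most $\epsilon k$ grids. A given output is therefore this close to at most $(e|Q|/(\epsilon k))^{\epsilon k}\le e^{(\epsilon+o(1))T}$ of the signals. Sum the displayed bound over those signals, integrate over $y$, and average over $G$. This yields

$$\Pr\{\|\hat s-s\|_1\le\epsilon k\}\le o(1)+e^{(\beta+\epsilon-1+o(1))T}\to0.$$

Some fixed $s$ does no better than this average. ■

### B. Clusters That Reveal Only Their Energy

For the rest of this section, $k=N^{o(1)}$, so $\log T=o(\ell)$. Call a grid *clear* if no sensor lies within distance $R/T$ of its center. The fraction of grids that are not clear is $O(\rho R^2/T^2)=o(1)$.

Fix a clear grid $j$, write $K_i=K_{ij}$, and define

$$\Delta(E)=\sum_i\log\frac{1+kK_i}{1+(k-E)K_i},\qquad 0\le E\le k.$$

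In this subsection, $K$ denotes the vector $(K_i)$.

*Lemma 5.1:* Fix $0<\eta<1$. Let $h_1,\dots,h_q\in H$ satisfy $\sum_ah_a^2=k$, and write $E_D=\sum_{a\in D}h_a^2$. Suppose that

$$\Delta(E_D)\le(1-\eta)\ell|D|\qquad\text{for all }D\subseteq\{1,\dots,q\}.\tag{9}$$

Then there is a random $s\in\Sigma_k$, with nonzero entries $h_1,\dots,h_q$, that has the following property. The law of $(G,y)$ is within total variation distance $o(1)$ of the law under which $y\sim p_{kK}$ independently of $G$.

*Proof:* Choose $q\le k$ disjoint sets of $P=\lfloor R^2/T^{2\alpha+7}\rfloor$ grids each, all within distance $R/T^{\alpha+3}$ of $j$. Note that $\log P=(1+o(1))\ell$. Independently for each $a$, place $h_a$ in a uniformly random grid of the $a$th set.

We first replace $A$ by the matrix $A'_{ij'}=G_{ij'}\sqrt{K_i}$. Since $j$ is clear, every chosen grid $j'$ satisfies $\sqrt{K_{ij'}/K_i}=1+O(T^{-\alpha-2})$. Also $K_i\le T^{2\alpha}$, so by (9),

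$$\sum_iK_i\le2T^{2\alpha}\sum_i\log(1+K_i)\le2T^{2\alpha}\Delta(k)\le2T^{2\alpha+1}.$$

Thus $\mathbb E\|(A-A')s\|^2=O(kT^{-3})=o(1)$. This expectation is the relative entropy between the two laws of $(s,G,y)$. By Pinsker's inequality, we may assume that $y=A's+w$.

Let $\mathcal D$ be the relative entropy of the law of $(G,y)$ with respect to the independent law. Then

$$\mathcal D=\mathbb E\log\Big(P^{-q}\sum_{s'}\frac{p_0(y-A's')}{p_{kK}(y)}\Big),$$

where $s'$ ranges over the $P^q$ possible signals.

Condition on $s$, its columns of $G$, and $w$. At most $P^{q-|D|}$ signals $s'$ agree with $s$ in exactly the sets indexed by $D$. The other columns used by such an $s'$ are independent of the conditioning. The corresponding ratio therefore has conditional mean

$$e^{\Lambda_D}=\frac{p_{(k-E_D)K}(y-A's_D)}{p_{kK}(y)},$$

where $s_D$ is the part of $s$ in those sets. In particular, $\Lambda_\emptyset=0$.

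We apply Jensen's inequality and then the bound $\log(1+\sum z_D)\le\eta^{-1}\sum z_D^\eta$:

$$\mathcal D\le\mathbb E\log\Big(1+\sum_{D\ne\emptyset}P^{-|D|}e^{\Lambda_D}\Big)\le\frac1\eta\sum_{D\ne\emptyset}P^{-\eta|D|}\,\mathbb Ee^{\eta\Lambda_D}.$$

Lemma 3.1 and (9) give $\mathbb Ee^{\eta\Lambda_D}\le e^{\eta(1-\eta^2)\ell|D|}$. Since $\log k=o(\ell)$,

$$\mathcal D\le\eta^{-1}\Big[\big(1+e^{-(\eta^3-o(1))\ell}\big)^k-1\Big]\to0.$$

Pinsker's inequality completes the proof. ■

### C. Counting

Suppose that two lists satisfy (9) at the same clear grid. By Lemma 5.1, they produce observations at total variation distance $o(1)$. If their intervals of acceptable counts are disjoint, every estimator fails on some signal with probability at least $1/2-o(1)$. It remains to construct the lists.

Put

$$\Gamma_j=\sum_i\log(1+kK_{ij}),\qquad \Gamma_j'=\sum_i\frac{kK_{ij}}{1+kK_{ij}}.$$

The function $\Delta$ is convex, with $\Delta(0)=0$ and $\Delta(k)=\Gamma_j$. This fact and $\log(1+z)\le z$ give, respectively,

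$$\Delta(E)\le\frac Ek\,\Gamma_j,\qquad \Delta(E)\le\frac E{k-E}\,\Gamma_j'\quad(E<k).\tag{10}$$

*Proof of Theorem 4.2(a):* We claim that there are a fixed $\eta>0$ and a clear grid $j$ with

$$\Gamma_j\le(1-2\eta)T,\qquad \gamma\Gamma_j'\le(1-2\eta)T.\tag{11}$$

For an even deployment, (8) bounds both $\Gamma_j$ and $\alpha\Gamma_j'$ below by $(\beta-o(1))T$ at every grid. By (7), their averages are at most $(\beta+o(1))T$. Both therefore equal $(\beta+o(1))T$ at all but $o(N)$ grids. This proves (11) when $\beta<\min\{1,\alpha/\gamma\}$.

For an arbitrary deployment, (7) bounds the average of $\Gamma_j+\gamma\Gamma_j'$ over the clear grids by $(\beta(1+\gamma/\alpha)+o(1))T$. This proves (11) when $\beta<\alpha/(\alpha+\gamma)$.

Let $q'$ be the largest integer for which $\gamma q'$ is an integer not exceeding $\eta^2k$. Since $\gamma$ is rational, $q'=\Theta(k)$. The first list consists of $k$ ones. The second consists of $q'$ copies of $h$ and $k-\gamma q'$ ones. Both have energy $k$.

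Consider a subset $D$ of either list.

- If $E_D\le\eta k$, use the second bound in (10) together with $E_D\le\gamma|D|$.
- If $E_D>\eta k$, use the first bound together with $|D|\ge E_D-\eta^2k\ge(1-\eta)E_D$.

In both cases, (11) gives

$$\Delta(E_D)\le\frac{1-2\eta}{1-\eta}\,\ell|D|\le(1-\eta)\ell|D|.$$

Both lists thus satisfy (9). Their counts are at most $k$ and differ by $(\gamma-h)q'=\Theta(k)$, so accurate counting is impossible. ■

*Proof of Theorem 4.3(a):* By (7), some clear grid has $\Gamma_j\le(\beta+o(1))T$. By (10), every list of energy $k$ then has $\Delta(E_D)\le(\beta m^2+o(1))\ell|D|$. Hence every such list satisfies (9) for a fixed $\eta>0$.

Compare $k$ ones with a list of energy $k$ made of copies of $m$ and $O(1)$ ones. The latter exists because $m$ is rational. The counts are $k$ and $k/m+O(1)$. For large $k$, no number is within a factor $F+o(1)$ of both when $F<\sqrt m$. ■

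## VI. Partial Decoding for Target Counting and Localization

Throughout this section, the deployment is even.

### A. The Decoder

Below $M^*$, some targets cannot be located, so the decoder splits its explanation of $y$ into two parts. The *resolved* part $t$ is subtracted from the readings, at a fixed price per grid. The *unresolved* part $u$ is free of charge, but it serves only to predict the variance of the residual.

**Algorithm 1** Partial decoding

*Input:* $A$, $y$, the model parameters, and a constant $0<\epsilon\le1$.

1. Set $\lambda=(1+\epsilon)\ell$.
2. Enumerate the pairs $(t,u)$ with disjoint supports and $t+u\in\Sigma_k$.
3. Return a pair that minimizes $\lambda|t|-\log p_{I(u)}(y-At)$.

We will show that $t$ is almost entirely correct and that $u$ has almost the same energy as the missed targets. Above the threshold of Theorem 4.2(b), almost all missed entries equal 1, so their energy determines their count.

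### B. The Geometry of Received Energy

Call a vector *admissible* if it is a difference of two members of $\Sigma_k$. Its nonzero entries then have magnitudes between two positive constants. Let $W(v)$ be the number of sensors with $I_i(v)\ge1$. Note that $W(v)\le\Gamma(v)/\log2$.

*Lemma 6.1:* The support of an admissible $v$ can be partitioned into groups. Each group $Q$ lies in a disc of radius $r_Q$ centered at a grid, and

$$cR\le r_Q\le CL,\qquad \|v_Q\|^2\le(2r_Q/R)^{2\alpha},\qquad \rho\sum_Qr_Q^2\le CW(v).$$

Moreover, if $D$ is a union of groups and $0<\tau\le1$, then

$$\sum_i\min\{1,I_i(v_D)/\tau\}\le C\tau^{-1/\alpha}\rho\sum_{Q\subseteq D}r_Q^2.\tag{12}$$

*Proof:* Around each support grid, take the largest closed disc that contains energy at least $(2r/R)^{2\alpha}$, where $r$ is its radius. Then $cR\le r\le CL$, and every sensor in the disc has $I_i(v)\ge1$.

Scan these discs in order of decreasing radius, keeping each one that is disjoint from those already kept. By evenness, the kept discs satisfy $\rho\sum r^2\le CW(v)$. Their doubles cover the support, and we assign each support grid to one double that contains it. The energy bound follows from the maximality of the original radii.

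At distance $d\ge2r_Q$ from its center, group $Q$ contributes at most $(4r_Q/d)^{2\alpha}$ to $I_i(v)$. Put $r=4r_Q\tau^{-1/(2\alpha)}$. Then $\min\{1,I_i(v_Q)/\tau\}\le\min\{1,(r/d)^{2\alpha}\}$ at every distance $d$. Summing over dyadic annuli gives $O(\rho r^2)$, because $\alpha>1$. Subadditivity of $z\mapsto\min\{1,z\}$ now proves (12). ■

For a constant $C_0$, let $\mathcal X=\{x\in\Sigma_k:W(x)\le C_0T\}$. This set is closed under restriction of the support. The next lemma shows that the variances produced by its members have short approximate descriptions.

*Lemma 6.2:* There are numbers $K_{ij}\le\bar K_{ij}\le(1+C/\ell)K_{ij}$ such that $\bar I_i(x)=\sum_j\bar K_{ij}x_j^2$ satisfies (a) and (b):

(a) The vector $\bar I(x)$ takes $e^{o(T)}$ values on $\mathcal X$.

(b) If $x\in\mathcal X$ and $I(x)\le J\le\bar I(x)$, then $p_J\le e^{o(T)}p_{\bar I(x)}$.

In addition:

(c) Uniformly in $q$, at most $e^{q\ell+o(T)}$ members of $\mathcal X$ have $|x|=q$.

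*Proof:* For a grid $j$, choose a nearest sensor $i$ and the integer $a$ with $2^a\le d_{ij}<2^{a+1}$. Cut the square of side $2^{a+2}$ centered at that sensor into $\lceil\ell\rceil^2$ equal squares. Put two grids in the same *zone* if they have the same sensor, the same $a$ and the same small square. Each sensor owns $O(\ell^3)$ zones.

Within a zone, the distance to any given sensor varies by a factor $1+O(1/\ell)$. Let $\bar K_{ij}$ be the maximum of $K_{ij'}$ over the zone of $j$.

By Lemma 6.1, the support of any $x\in\mathcal X$ is covered by $O(L^2/R^2)=O(k^{1/\alpha})$ discs, each of radius at least $cR$, with total area $O(L^2)$. After rounding the radii up to integers, there are $N^{O(k^{1/\alpha})}=e^{o(T)}$ possible covers. Fix one of them.

The nearest sensors of the covered grids lie in the doubled discs, which contain $O(T)$ sensors. The cover therefore meets $O(k\ell^4)$ zones. The vector $\bar I(x)$ is determined by a multiset of at most $k$ pairs, each consisting of a zone and an element of $H$. There are at most $(C\ell^4)^k=e^{o(T)}$ such multisets, which proves (a).

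The cover contains $O(ke^\ell)$ grids. It supports at most $\binom{Cke^\ell}{q}|H|^q\le e^{q\ell+O(k)}$ vectors with $q$ nonzero entries, which proves (c).

Finally, (1) and (12) bound $\log(p_J/p_{\bar I(x)})$ by $(C/\ell)\sum_i\min\{1,I_i(x)\}=O(T/\ell)$. This proves (b). ■

The variances also determine the total energy. The proof reads the energy of each large cluster from a distance at which scattered targets do not mask it.

*Lemma 6.3:* Let $v$ be admissible with $\Gamma(v)=O(T)$, and let $x\in\mathcal X$. If $B(\bar I(x),I(v))=o(T)$, then $\|x\|^2=\|v\|^2+o(k)$.

*Proof:* Measure distance in units of $L$ and energy in units of $k$. Energy $E$ at distance $d$ then contributes $Ed^{-2\alpha}$ to $I_i$. Pool the groups that Lemma 6.1 provides for $v$ and for $x$. For a constant $C_1\ge1$, we have $\sum r_Q^2\le C_1$, and group $Q$ has energy at most $(2r_Q)^{2\alpha}$.

Fix a small $\delta>0$ and put $\zeta=\delta^3$. Call a group *heavy* if $r_Q\ge\delta$. There are at most $C_1\delta^{-2}$ heavy groups, and the other groups have total energy $O(\delta^{2\alpha-2})$.

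*Choosing a scale.* Consider the scales $a=C_1\zeta^{-2n}$ for $n=0,1,\dots$. The *core* of a heavy group consists of the groups centered within distance $a$ of its center. Its *shell* consists of those centered at a distance in $(a,a/\zeta^2]$.

The shells of one heavy group at different scales are disjoint, so at most $C_1/\zeta$ of them have $\sum r_Q^2\ge\zeta$. We can therefore choose $n\le C_1^2\delta^{-5}$ so that every shell has $\sum r_Q^2<\zeta$. In particular, no shell contains a heavy group.

*Comparing the energies of a core.* Fix a heavy group. By evenness, at least $cT(a/\zeta)^2$ sensors lie at a distance $d\in[a/\zeta,2a/\zeta]$ from its center. Put $\tau=\zeta(a/\zeta)^{-2\alpha}$. By (12), the shell contributes more than $\tau$ to $I_i(v)$ or to $I_i(x)$ at no more than

$$CT\tau^{-1/\alpha}\zeta=CT(a/\zeta)^2\zeta^{1-1/\alpha}$$

sensors. For small $\delta$, discarding these sensors leaves at least $cT$.

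Seen from a remaining sensor, the grids of the core are at distance $d(1+O(\zeta))$. The grids of groups in neither the core nor the shell are at distance at least $d/(4\zeta)$. Let $E_v$ and $E_x$ be the energies of the core groups of $v$ and of $x$. Since the total energies are $O(1)$,

$$I_i(v)=d^{-2\alpha}(E_v+O(\zeta)),\qquad I_i(x)=d^{-2\alpha}(E_x+O(\zeta)).$$

Some remaining sensor contributes $o(1)$ to $B(\bar I(x),I(v))$. Both variances are bounded at that sensor, so $I_i(v)-I_i(x)=o(1)$. Since $d$ is bounded in terms of $\delta$, we obtain $|E_v-E_x|\le C\zeta+o(1)$.

*Summing over cores.* Choose a maximal family of heavy groups whose centers are pairwise more than $a$ apart. These centers are then more than $a/\zeta^2$ apart. Their cores are disjoint and together contain every heavy group. The total energies of $v$ and $x$ thus differ by at most

$$C\delta^{-2}\zeta+C\delta^{2\alpha-2}+o(1).$$

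Letting $\delta\to0$ proves the lemma. ■

### C. Performance Analysis

Let $S$ be the support of $s$. For a candidate $(t,u)$, define

$$f=t-t_S,\qquad v=s-t_S,\qquad x=u+f,\qquad U=\{j\in S:t_j=0\}.$$

Thus $f$ contains the false detections, $U$ is the set of missed grids, and $v_U=s_U$.

*Lemma 6.4:* For a suitable $C_0$, the output of Algorithm 1 satisfies the following w.h.p. We have $\Gamma(v)=O(T)$ and $x\in\mathcal X$, and for every $V\subseteq U$,

$$\Gamma(v)-\Gamma(s_V)+\epsilon\ell|f|+2B(\bar I(x),I(v))\le\lambda|U\setminus V|+o(T).\tag{13}$$

*Proof:* Add $\log p_0(w)$ to the objective, which does not change the minimizer. The score of a candidate becomes

$$\lambda(|S|-|U|+|f|)+\Lambda(v)-\log Z,\qquad Z=\frac{p_{I(u)}(y_v-Af)}{p_{I(v)}(y_v)}.\tag{14}$$

There are at most $(|H|+1)^k$ possible vectors $v$. By (6), w.h.p. all of them satisfy

$$|\Lambda(v)-\Gamma(v)|\le\ell^{-1/4}(\Gamma(v)+T).\tag{15}$$

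*A rough bound.* The vectors $Af$ and $y_v$ are independent, because $f$ vanishes on $S$. Convolution of Gaussian densities gives

$$\mathbb E[Z\mid y_v]=\frac{p_{I(x)}(y_v)}{p_{I(v)}(y_v)}.$$

By Jensen's inequality and (2), $\mathbb E\sqrt Z\le e^{-B(I(x),I(v))}$. There are $e^{O(T)}$ candidates. By Markov's inequality, w.h.p. all of them satisfy $\log Z\le-2B(I(x),I(v))+O(T)$.

The candidate $(s,0)$ has score $\lambda|S|\le2T$. Hence the minimizer satisfies

$$\Gamma(v)+B(I(x),I(v))=O(T).$$

A sensor with $I_i(x)\ge1$ contributes at least a positive constant to the left side. It does so through $\Gamma$ if $I_i(v)\ge1/2$, and through $B$ otherwise. Thus $x\in\mathcal X$ for a suitable $C_0$.

*A sharp bound.* For every candidate with $x\in\mathcal X$, we also have $u,f\in\mathcal X$. Two applications of Lemma 6.2(b) give $Z\le e^{o(T)}Z_1Z_2$, where

$$Z_1=\frac{p_{\bar I(u)}(y_v-Af)}{p_{\bar I(u)+I(f)}(y_v)},\qquad Z_2=\frac{p_{\bar I(x)}(y_v)}{p_{I(v)}(y_v)}.$$

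The variable $Z_1$ has mean 1. It depends on the candidate only through $(v,f,\bar I(u))$, and there are at most $e^{q\ell+o(T)}$ such triples with $|f|=q$.

The variable $\sqrt{Z_2}$ has mean $e^{-B(\bar I(x),I(v))}$. It depends on the candidate only through $(v,\bar I(x))$, and there are $e^{o(T)}$ such pairs.

By Markov's inequality and a union bound, w.h.p. all candidates with $x\in\mathcal X$ satisfy

$$\log Z\le\ell|f|-2B(\bar I(x),I(v))+o(T).\tag{16}$$

Finally, compare the minimizer with $(s_{S\setminus V},s_V)$, whose score is $\lambda(|S|-|V|)+\Lambda(s_V)$. Since $\Gamma(s_V)\le\Gamma(v)=O(T)$, equations (14)–(16) give (13). ■

*Lemma 6.5:* W.h.p. the output of Algorithm 1 satisfies

$$|t-s_{S\setminus U}|=o(k),\qquad \|u\|^2=\|s_U\|^2+o(k).\tag{17}$$

It also has the following properties.

(a) If $\beta>1+\epsilon$, then $|U|=o(k)$.

(b) If $m>1$, $\beta\le1$ and $\beta(1+1/\alpha)>(1+\epsilon)(1+1/\gamma)$, then $s_j=1$ for all but $o(k)$ grids $j\in U$.

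*Proof:* Taking $V=U$ in (13) gives $|f|=o(k)$ and $B(\bar I(x),I(v))=o(T)$. By Lemma 6.3, $\|u\|^2=\|v\|^2+o(k)$.

Taking $V=\emptyset$ gives

$$\Gamma(v)\le\lambda|U|+o(T).\tag{18}$$

We have $(\|v\|^2/k)^{1/\alpha}\ge|U|/k$. Hence (8) gives $\Gamma(v)\ge(\beta-o(1))\ell|U|$, and (a) follows.

For the other claims, we bound the benefit of resolving one more grid. Put

$$\theta=\min_j\sum_i\frac{K_{ij}}{1+I_i(v)}.$$

The vectors $s_V$ and $v-s_V$ have disjoint supports. The inequality $-\log(1-z)\ge z$ and (13) therefore give

$$\theta\|v-s_V\|^2\le\Gamma(v)-\Gamma(s_V)\le\lambda|U\setminus V|+o(T).\tag{19}$$

Next, for all numbers $I,J\ge0$, applying $\log z\le z-1$ to $z=(1+J)/(1+I)$ shows that

$$\frac J{1+I}\ge\log(1+J)+\frac I{1+I}-\log(1+I).$$

Take $I=I_i(v)$ and $J=akK_{ij}$, where $a\ge1$ is a constant, and sum over $i$. We bound the first two sums by (8) and the third by (18). The result is

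$$ak\theta\ge\beta a^{1/\alpha}T+\Big(\frac\beta\alpha-1-\epsilon\Big)\ell|U|-o(T).\tag{20}$$

This holds however the missed targets are arranged.

For large $a$, (20) gives $\theta\ge c\ell$. Then (19) with $V=U$ gives $\|v-s_U\|^2=o(k)$. This proves (17), because

$$t-s_{S\setminus U}=f-(v-s_U),\qquad \|v\|^2=\|s_U\|^2+\|v-s_U\|^2.$$

Under the assumptions of (b), take $a=1$ in (20). The coefficient of $|U|$ is negative and $|U|\le k$, so

$$\theta\ge\big(\beta(1+1/\alpha)-1-\epsilon-o(1)\big)\ell.$$

Hence $\gamma\theta-\lambda\ge c\ell$. Let $V=\{j\in U:s_j=1\}$. Then $\|v-s_V\|^2\ge\gamma|U\setminus V|$, and (19) gives $|U\setminus V|=o(k)$. ■

*Proof of Theorem 4.1(b):* Choose $\epsilon<\beta-1$. By Lemma 6.5, $|t-s|=o(k)$ w.h.p. For a small fixed $\delta>0$, output the $s'\in\Sigma_k$ that minimizes $\|y-As'\|$ subject to $|s'-t|\le\delta k$. It suffices to show that, w.h.p., $s$ has a smaller residual than every $s'$ with $1\le q=|s-s'|\le2\delta k$.

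The Gaussian tail bound gives

$$\Pr\{\|y-As'\|\le\|w\|\}\le\mathbb Ee^{-\|A(s-s')\|^2/4}=\prod_i\Big(1+\frac{I_i(s-s')}4\Big)^{-1}\le e^{-\Gamma(s-s')/4}.$$

For small $\delta$, (8) gives

$$\Gamma(s-s')\ge c\ell q(2\delta)^{1/\alpha-1}\ge8q\log N.$$

There are at most $(N|H|)^q$ such vectors $s'$ for each $q$. The total error probability is at most $\sum_{q\ge1}(|H|/N)^q=o(1)$. ■

*Proof of Theorems 4.2(b) and 4.3(b):* By (17), $n(s)=n(t)+n(s_U)+o(k)$.

In Theorem 4.2(b), the case $\beta>1$ follows from localization. Otherwise, choose $\epsilon$ so that Lemma 6.5(b) applies. Then $n(s_U)=\|s_U\|^2+o(k)$, and we set $F=1$.

In Theorem 4.3(b), we use $n(s_U)\le\|s_U\|^2\le m\,n(s_U)$ and set $F=\sqrt m$.

In both cases, the estimate $\hat n=n(t)+\|u\|^2/F$ satisfies, w.h.p.,

$$n(s)/F-o(k)\le\hat n\le Fn(s)+o(k).$$

It remains to turn the additive error into a relative one. Fix $0<\delta<1$ with $\beta\delta^{1/\alpha-1}>1$. By Theorem 4.1(b), the same deployment localizes signals of sparsity $\lceil\delta k\rceil$.

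If $\hat n\le\delta k/(2F)$, then $|s|\le n(s)\le\delta k$, and we return the count found by that exact decoder. Otherwise $n(s)\ge\delta k/(3F^2)$, so the error $o(k)$ is $o(n(s))$, and we return $\hat n$. ■

### D. Targets from Two Categories

Consider two categories with the same decay exponent and a rational intensity ratio $h>1$. Assume that each grid holds at most one target and that the fading depends only on the link. This is the case $H=\{1,h\}$, with $R$ the range of the weaker category.

*Corollary 6.6:* For even deployments and $k=N^{o(1)}$, estimating the two category sizes with total error $o(|s|)$ has threshold $M^*$ if and only if $h^2\le\alpha$.

*Proof:* The two lists in the proof of Theorem 4.2(a) differ by $\Theta(k)$ strong targets. The lower bound $\min\{1,\alpha/h^2\}M^*$ therefore applies. If $h^2\le\alpha$, Theorem 4.1(b) matches it.

If $h^2>\alpha$, Lemma 6.5(b) applies for some $\beta<1$. Estimate the strong category by the number of entries $h$ in $t$, and the weak category by the number of ones in $t$ plus $\|u\|^2$. Both errors are $o(k)$. Small signals are handled as in the preceding proof. ■

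Categories 3 and 4 in the simulations of [1] have $h=1.5$ and $\alpha=3$, so their parameters meet this condition. Categories 1 and 2 have $h=2$ and $\alpha=2$, so theirs do not.

## VII. An Example

The table evaluates our bounds for $H=\{1,\dots,m\}$ with $m\ge2$ and $k=N^{o(1)}$. The last three columns concern accurate counting and are in units of $M^*$.

| $\alpha$ | $\sin(\pi/\alpha)/\pi^2$ | Every deployment fails below | Even deployments fail below | Even deployments succeed above |
|---|---|---|---|---|
| 2 | 0.101 | 1/3 | 1/2 | 5/6 |
| 3 | 0.088 | 3/7 | 3/4 | 15/16 |
| 4 | 0.072 | 1/2 | 1 | 1 |
| 5 | 0.060 | 5/9 | 1 | 1 |

Theorem 4.1 also covers polynomial sparsity. For $\alpha=2$, $k=N^{1/5}$ and $R=N^{1/3}$, localization requires $M^*=N^{13/30+o(1)}$ sensors. In comparison, $k\log(N/k)=N^{1/5+o(1)}$.

This example shows that the restricted isometry assertion of [1, Theorem 4.1] cannot hold for (3). With its normalization, that assertion would give $\|Av\|^2\ge c\rho R^4\|v\|^2\ge cN^{1/3}\|v\|^2$ for all $2k$-sparse $v$, using $O(k\log(N/k))$ sensors. By a union bound, least squares over $\Sigma_k$ would then localize the targets, contrary to our Theorem 4.1(a). The argument in [1, Eq. (18)] averages a variance over the sensor position and then treats the resulting mixture as Gaussian.

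## VIII. Conclusion

In the regime (5), worst-case localization under known Rayleigh fading has the sharp threshold $M^*$, and no placement improves on a random one to first order. For even deployments and $k=N^{o(1)}$, allowing two targets in a grid makes accurate counting as expensive as localization exactly when $\alpha\ge4$.

We have not determined the exact counting threshold for $\alpha<4$, for optimized uneven deployments, or for polynomially large $k$. Whether polynomial-time decoders can attain our upper bounds also remains open.
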